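# Regularized Greedy+Max: A Short Proof via a Single Density Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing which sentences of a long prompt to keep can be modeled as maximizing $U-\ell$ under a knapsack constraint, with $U$ monotone submodular and $\ell$ non-negative and modular. Zhang et al. (2026) proved that their Regularized Greedy+Max (RGM) algorithm finds a set $Q$ with $U(Q)-\ell(Q)\ge\max\{0,\frac12U(O)-\ell(O)\}$ for every feasible $O$. Their proof distinguishes whether the greedy path ever blocks an item of $O$. If it does, the proof orders the greedy densities and estimates the first blocking step. We prove the same theorem without any of these steps. We fix one density threshold from the value of the *final* greedy set and examine the first prefix at which no available item exceeds it. All items of $O$ necessarily fit there, and one application of submodularity gives the guarantee. With an adjusted threshold, the same proof covers the lazy variant of RGM and slightly improves its bound.

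## 1 Introduction

Long prompts make language-model inference expensive, and one remedy is to keep only some sentences. PC-SubMax (Zhang et al., 2026) selects them by maximizing a submodular utility minus a token penalty, subject to a token budget. Its main theorem (Theorem 2 there) is a $(1/2,1)$ guarantee for the selection algorithm RGM, valid for arbitrary non-negative penalties and unrelated positive weights. This paper gives a simpler proof of that theorem.

### 1.1 Related Work

RGM draws on two earlier techniques, *augmentation* and *cost scaling*.

Augmentation comes from Greedy+Max (Yaroslavtsev et al., 2020), which tries one extra item at every greedy prefix and is a $1/2$-approximation when $\ell=0$. Its analysis sets aside a heaviest item of the optimum and bounds the remaining items by their marginal gains. We use this idea unchanged. Feldman et al. (2023, Theorem 7) gave a short discrete proof for $\ell=0$ by summing a common lower bound on the greedy densities, which we also do.

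Cost scaling, that is, running greedy on $U-2\ell$, is due to Nikolakaki et al. (2021), who obtained a $(1/2,1)$ guarantee under a cardinality constraint. Zhang et al. combined the two techniques. Their Appendix D is the only earlier proof of the RGM guarantee that we know of. Like that proof, ours absorbs the penalty of a prefix into the objective value of a later greedy set.

Thresholds on marginal gains are standard in streaming algorithms (Badanidiyuru et al., 2014). Kuhnle (2021) and Li et al. (2022) use thresholds computed from the value of the algorithm's current solution. Our threshold is related in spirit, but it appears only in the analysis.

The three analyses of augmentation cited above locate a step by its *weight*: the step at which the path leaves too little room for an item of the comparator. This choice creates three kinds of work.

1. *A second argument when no such step exists.* Zhang et al. treat early termination with a separate submodular estimate. Even for $\ell=0$, Feldman et al. split off this case and invoke a $(1-1/e)$ analysis of plain greedy.

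2. *Accounting at the blocking step.* Zhang et al., like Yaroslavtsev et al., use submodularity again to show that the greedy densities are non-increasing. They then bound the prefix through the blocking item's density and add that item's own contribution.

3. *A further analysis for approximate selection.* Lazy selection does not keep the densities in order. Zhang et al. give it a separate proof, which also branches on whether the heaviest item has been selected.

We instead locate the prefix by its *density* and deduce the bound on its weight. Our contributions are as follows.

- **A short proof at full strength.** We prove the RGM guarantee with the same algorithm, hypotheses and query bound. Beyond the trivial case $|O|\le1$, the proof consists of one definition, a one-line feasibility check and one chain of inequalities. It relies on no outside result.

- **The same proof for lazy selection.** Changing the threshold gives $(1-\varepsilon)(\frac12U(O)-\ell(O))$ for the accelerated variant. This implies the bound $(\frac12-\varepsilon)U(O)-\ell(O)$ of Zhang et al. (Theorem 4).

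Appendices A and B contain the full proofs.

## 2 Problem Formulation

Let $\mathcal V$ be a set of $n$ items. Write $S+e=S\cup\{e\}$ and $U(e\mid S)=U(S+e)-U(S)$.

**Definition 1 (Utility).** A function $U:2^{\mathcal V}\to\mathbb R_{\ge0}$ is *normalized* if $U(\emptyset)=0$. It is *monotone* if $U(X)\le U(Y)$ for all $X\subseteq Y$. It is *submodular* if $U(e\mid X)\ge U(e\mid Y)$ for all $X\subseteq Y$ and $e\notin Y$.

An instance consists of a function $U$ with these three properties, a budget $B>0$, weights $c_e>0$ and penalties $\ell_e\ge0$. Weights and penalties extend additively to sets. A set $S$ is *feasible* if $c(S)\le B$, and $\kappa$ denotes the largest size of a feasible set. Put

$$G=U-\ell,\qquad H=U-2\ell .$$

The goal is to maximize $G$ over feasible sets.

**Definition 2 (Fit and Density).** An item $e$ *fits* $S$ if $c(S)+c_e\le B$. Its *density* at $S$ is

$$d(e\mid S)=\frac{U(e\mid S)-2\ell_e}{c_e}.$$

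Adding an item $e\notin S$ to $S$ changes $H$ by $c_e\,d(e\mid S)$. Both notions also apply to $e\in S$, in which case $S+e=S$ and $d(e\mid S)\le0$.

## 3 RGM: Analysis via a Single Density Threshold

We first recall the algorithm and the properties we need, and then state the guarantees.

### 3.1 Selection Procedure

> **Algorithm 1: Regularized Greedy+Max (Zhang et al., 2026)**
>
> 1. Set $S\leftarrow\emptyset$ and $Q\leftarrow\emptyset$.
> 2. While $E=\{e\in\mathcal V\setminus S: e\text{ fits }S\}$ is nonempty:
>    - (a) Choose $b\in E$ maximizing $U(b\mid S)-\ell_b$. If $G(S+b)>G(Q)$, set $Q\leftarrow S+b$.
>    - (b) Choose $a\in E$ maximizing $d(a\mid S)$. If $d(a\mid S)\le0$, leave the loop.
>    - (c) Set $S\leftarrow S+a$. If $G(S)>G(Q)$, set $Q\leftarrow S$.
> 3. Return $Q$.

**Algorithm Overview.** Ties are broken by any fixed rule. We call the successive values of $S$ the *prefixes* and denote the last one by $T$. The density of a step $S\to S+a$ is $d(a\mid S)$. Three properties can be read directly from the algorithm.

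- **(P1)** Every step $S\to S+a$ has positive density, and no item that fits $S$ has larger density at $S$.
- **(P2)** No item that fits $T$ has positive density at $T$.
- **(P3)** For every prefix $S$, we have $G(Q)\ge G(S)$, and $G(Q)\ge G(S+e)$ whenever $e$ fits $S$.

Property (P3) includes $S=T$ because line 2(a) precedes the stopping test.

### 3.2 Approximation Analysis

**Theorem 1 (RGM guarantee; Zhang et al., 2026).** *Let $U$ be normalized, monotone and submodular, and let $B>0$, $c_e>0$ and $\ell_e\ge0$ be arbitrary. Algorithm 1 is deterministic, makes $O(n\kappa)$ value-oracle queries, and returns a feasible set $Q$ such that*

$$U(Q)-\ell(Q)\ \ge\ \max\Big\{0,\ \tfrac12U(O)-\ell(O)\Big\}\qquad\text{for every feasible }O.$$

The idea is to let an augmentation pay for a heaviest item $o$ of $O$, and to let the final set $T$ pay for the rest, $R=O\setminus\{o\}$. The rate that $T$ can afford is $\rho=H(T)/c(R)$ per unit of weight. The path cannot gain faster than $\rho$ over a weight exceeding $c(R)$, since it would then surpass its own final value. So the best available density falls to $\rho$ or below while there is still room for $o$.

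**Accelerated variant.** Let $0<\varepsilon<1$, and let $\Lambda\ge0$ be the largest value of $G$ on a feasible set of size at most one. The lazy variant (Zhang et al., Appendix E) stores a set attaining $\Lambda$ and then builds a path from $\emptyset$ to $T$ with approximate selectors. Its selector requirements give the following relaxed properties.

- **(L1)** Every step $S\to S+a$ has positive density, and $d(a\mid S)\ge(1-\varepsilon)\,d(e\mid S)$ whenever $e$ fits $S$.
- **(L2)** Every item that fits $T$ has density at most $\varepsilon\Lambda/B$ at $T$.
- **(L3)** $G(Q)\ge\max\{\Lambda,G(T)\}$, and $G(Q)\ge G(S+e)-\varepsilon\Lambda$ whenever $e$ fits a prefix $S$.

**Theorem 2 (Approximate selection).** *If a path and a set $Q$ satisfy (L1)–(L3), then*

$$U(Q)-\ell(Q)\ \ge\ (1-\varepsilon)\max\Big\{0,\ \tfrac12U(O)-\ell(O)\Big\}\qquad\text{for every feasible }O.$$

Theorem 2 concerns solution quality only. The priority queues that implement the selectors, and their query bound, are due to Zhang et al., and we do not revisit them.

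## 4 Conclusion

The $(1/2,1)$ guarantee for RGM follows from examining one prefix, chosen by a threshold computed from the final greedy set. The proof does not need to know why the path stopped or when it blocked an item of the comparator. It also never compares the densities of different steps, which is why it carries over to lazy selection.

## Appendix

## A Omitted Proof for Section 3

**Proof of Theorem 1.** At the empty prefix, (P3) gives $G(Q)\ge0$. If $|O|\le1$, it also gives $G(Q)\ge G(O)\ge\frac12U(O)-\ell(O)$. So assume $|O|\ge2$. Let $o$ be an item of maximum weight in $O$, and put

$$R=O\setminus\{o\},\qquad \rho=\frac{H(T)}{c(R)} .$$

By (P1), $H$ increases along the path from $H(\emptyset)=0$, so $\rho\ge0$.

*Let $S$ be the first prefix at which every fitting item has density at most $\rho$.* It exists because $T$ qualifies, by (P2). By (P1), each step that built $S$ had density greater than $\rho$.

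Every item of $O$ fits $S$. Otherwise $c(S)>B-c_o\ge c(R)>0$, and summing over the steps that built $S$ gives

$$H(S)>\rho\,c(S)\ge\rho\,c(R)=H(T),\tag{1}$$

although $H$ increases along the path.

Hence $G(S+o)\le G(Q)$ by (P3), and $U(e\mid S)\le\rho c_e+2\ell_e$ for all $e\in R$ by the choice of $S$. Therefore

$$
\begin{aligned}
U(O)&\le U(S+o)+\sum_{e\in R}U(e\mid S)\\
&\le G(Q)+\ell(S+o)+\rho\,c(R)+2\ell(R)\\
&\le G(Q)+\ell(T)+\rho\,c(R)+2\ell(O).
\end{aligned}\tag{2}
$$

The first line uses $U(O)\le U(S\cup O)$ and then submodularity, adding the items of $R$ to $S+o$ one at a time. The last line uses $S\subseteq T$ and the non-negativity of the penalties. Finally,

$$\ell(T)+\rho\,c(R)=\ell(T)+H(T)=G(T)\le G(Q),$$

so $U(O)\le2G(Q)+2\ell(O)$, as required.

The algorithm makes no random choices and stores only feasible sets. Its iterations start from prefixes of distinct sizes in $\{0,\dots,\kappa-1\}$, and each queries at most $n$ new values $U(S+e)$. Thus it makes at most $n\kappa$ queries. ∎

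## B Analysis of the Lazy Variant

**Proof of Theorem 2.** Write $g=G(Q)$. By (L3), $g\ge\Lambda\ge0$, which also settles the case $|O|\le1$. Otherwise define $o$, $R$ and $S$ as in Appendix A, now with the threshold

$$\rho=\max\left\{\frac{H(T)}{(1-\varepsilon)\,c(R)},\ \frac{\varepsilon\Lambda}{B}\right\}.$$

The prefix $S$ exists by (L2). By (L1), $H$ increases along the path, and each step that built $S$ had density greater than $(1-\varepsilon)\rho\ge H(T)/c(R)$. Argument (1), with $H(T)/c(R)$ in place of $\rho$, shows that every item of $O$ fits $S$.

By (L3), $G(S+o)\le g+\varepsilon\Lambda\le(1+\varepsilon)g$. So (2) becomes

$$U(O)-2\ell(O)\le(1+\varepsilon)g+\ell(T)+\rho\,c(R).$$

Since $c(R)\le B$, $\Lambda\le g$ and $0\le H(T)\le G(T)\le g$,

$$\rho\,c(R)\le\max\left\{\frac{H(T)}{1-\varepsilon},\ \varepsilon g\right\}\le H(T)+\frac{\varepsilon g}{1-\varepsilon}.$$

Using $\ell(T)+H(T)=G(T)\le g$, we conclude that

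$$U(O)-2\ell(O)\le2g+\varepsilon g+\frac{\varepsilon g}{1-\varepsilon}\le\frac{2g}{1-\varepsilon}.\qquad∎$$
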